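\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}

\title{The automorphism groups of self-dual cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which groups occur, modulo positive scalars, as the automorphism group of a convex cone that is self-dual under some inner product. Up to isomorphism, they are exactly the closed real matrix groups that are stable under transposition. In contrast, every closed real matrix group occurs for a cone that is merely isomorphic to its dual. We also study the problem in a prescribed representation. For compact groups we solve it completely. In particular, a finite subgroup of $O(m)$, $m\geq2$, acting on $\R\times\R^m$, is the group of a self-dual cone if and only if it does not contain $-I$. For noncompact groups we give a necessary and sufficient condition near a given invariant cone, assuming that the orbits have codimension at least two and that the cone has a suitably nondegenerate boundary point. The proofs insert singularities like those of the $p$-norms into the boundary of a cone while preserving self-duality.
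\end{abstract}

\section{Introduction}\label{sec:int}
We prove two results on the symmetries of proper convex cones $\K\subseteq\R^n$. The automorphism group of $\K$ is the direct product of the positive scalars and of
$$
\Aut_1(\K)=\{g\in GL_n(\R)\mid g\K=\K,\ |\det g|=1\}.
$$
We call $\K$ \emph{self-dual} if it coincides with its dual under some inner product.

The first result, Theorem~\ref{thm:abstract}, lists the groups that occur. A topological group is isomorphic to $\Aut_1(\K)$ for a self-dual cone $\K$ if and only if it is isomorphic to a closed subgroup of some $GL_m(\R)$ that is stable under transposition. If $\K$ is only required to be isomorphic to its dual, then every closed subgroup of $GL_m(\R)$ occurs. In both cases, semialgebraic groups come from semialgebraic cones. Thus every compact Lie group, $SL_m(\R)$ and $GL_m(\Z)$ are groups of self-dual cones. The real Heisenberg group is the group of a cone isomorphic to its dual, but of no self-dual cone.

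The second result, Theorem~\ref{thm:linear}, concerns a closed group $G$ of matrices of determinant $\pm1$ that already preserves a cone $\K$. We ask whether $\K$ can be deformed, in the same space, until no other symmetries remain. A linear map that sends every interior point of $\K$ into its own $G$-orbit survives every such deformation. We show that all other symmetries can be removed, provided that the orbits of $\R_{++}G$ have codimension at least two and that $\K$ has a \emph{free pair} (Definition~\ref{def:free}). If $\K=\K^*$, $G^T=G$ and the pair satisfies an acuteness condition, this can be done without losing self-duality. None of the three conditions (codimension, free pair, acuteness) can be omitted. For compact groups the answer is complete (Corollary~\ref{cor:compact}).

Our starting point is the work of Ito and Louren\c{c}o \cite{IL19} on the $p$-cones
$$
\mathcal{L}_p^{m+1}=\{(t,x)\in\R\times\R^m\mid t\geq\norm{x}_p\},\qquad m\geq2,\ p\neq2.
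$$
Extending a theorem of Gowda and Trott \cite{GT14}, they proved that $\Aut_1(\mathcal{L}_p^{m+1})$ is the group of generalized permutation matrices. They also proved that no inner product makes these cones self-dual, and they drew attention to the difficulty of deciding self-duality in general. This raises the question of how much self-duality restricts the automorphism group. Corollary~\ref{cor:compact} shows that, for a finite group, the only obstruction is the map $(t,x)\mapsto(t,-x)$. Every group of generalized permutation matrices that avoids this element is the group of a self-dual cone in $\R^{m+1}$.

For transitive groups the question is classical: the homogeneous self-dual cones are the cones of squares of Euclidean Jordan algebras \cite{FK94}. Beyond that case, automorphism groups have been computed for particular families, such as the generalized power cones \cite{LLLP24}, and cones with large groups have been classified in low dimensions \cite{VOCH26}. Realization theorems are known for isometry groups of norms \cite{GL79}, for polytopes \cite{B77,SW15}, and for complex domains and manifolds \cite{BD87,SZ87,W04}. The general plan of removing unwanted symmetries by invariant perturbations, and the use of generic orbits, come from that literature. The additional difficulty here is that a change to one part of a self-dual cone forces a change to another part. When the group is not compact, the changes also accumulate on the boundary.

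The idea of the proof is as follows. Ito and Louren\c{c}o observed that a linear isomorphism preserves the degree of smoothness of the boundary. For $1<p<2$, the singularities of $\norm{\cdot}_p$ then single out the coordinate hyperplanes, while the dual cone has no such singularities. We use this observation as a method of construction. We remove a thin invariant layer from $\K$, so that the new boundary behaves like $|s|^{p_i}$ across finitely many generic orbits, with distinct exponents $p_i\in(1,2)$. Self-duality is restored by adding a layer elsewhere, and the added layer has no singularities of this kind. An automorphism must then preserve each of the chosen orbits, and a dimension count shows that it preserves all interior orbits.

Section~\ref{sec:prel} fixes the notation and gives two ways of producing self-dual cones. Section~\ref{sec:tools} develops the tools on orbits and boundary points. The main results are proved in Section~\ref{sec:main}.

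\section{Preliminaries}\label{sec:prel}
Let $V=\R^n$. We write $|v|$ for the Euclidean norm, $\norm{g}$ for the operator norm and $\R_{++}$ for the positive reals. A cone is \emph{proper} if it is closed, convex, pointed and has nonempty interior.

To treat definite and indefinite dualities together, we fix a symmetric orthogonal matrix $J$ and put
$$
\ip{v}{w}=v^TJw,\qquad g^\dagger=Jg^TJ,\qquad
A^*=\{w\mid \ip{v}{w}\geq0\ \ \forall v\in A\}.
$$
The main case is $J=I$. Another choice is needed only for Theorem~\ref{thm:abstract}~$(i)$. A set $A$ is \emph{subdual} if $A\subseteq A^*$. A \emph{normal} of $\K$ at a nonzero point $z\in\partial\K$ is a nonzero $w\in\K^*$ with $\ip{z}{w}=0$.

We say that $\K$ is a \emph{limit} of a family of proper cones if, for all compact sets $X\subseteq\inte\K$ and $Y\subseteq\inte\K^*$, some member $\K'$ satisfies $X\subseteq\K'$ and $Y\subseteq(\K')^*$.

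Throughout, $G$ is a closed subgroup of $GL_n(\R)$ whose elements have determinant $\pm1$, and
$$
H=\R_{++}G.
$$
Note that $\norm{g}\geq1$ on $G$, and that $\{g\in G\mid\norm{g}\leq R\}$ is compact and semianalytic. A \emph{limit map} of $G$ is a matrix $T=\lim g_k/\norm{g_k}$, where $g_k\in G$ and $\norm{g_k}\to\infty$.

The characteristic function $\varphi_\K(v)=\int_{\K^*}e^{-\ip{v}{w}}dw$ of a proper cone is positive and analytic on $\inte\K$, and tends to infinity at $\partial\K$. It satisfies $\varphi_\K(gv)=|\det g|^{-1}\varphi_\K(v)$ for $g\in\Aut(\K)$, see \cite[Section I.3]{FK94}.

\begin{lemma}\label{lem:basic}
Let $\K$ be a $G$-invariant proper cone.
\begin{enumerate}[$(i)$]
\item If $v\in\inte\K$, there is $c>0$ with $|gv|\geq c\norm{g}$ for all $g\in G$.
\item If $T$ is a limit map, then $T\K\subseteq\K$ and the range of $T$ lies in a supporting hyperplane of $\K$.
\end{enumerate}
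\end{lemma}
\begin{proof}
$(i)$ Take $u\in\inte\K^*$ with $\ip{k}{u}\geq|k|$ on $\K$. Take $r>0$ such that $v\pm r\eta\in\K$ for all unit vectors $\eta$. Then $2r|g\eta|\leq|g(v+r\eta)|+|g(v-r\eta)|\leq2\ip{gv}{u}$.

$(ii)$ The inclusion is clear. For $v\in\inte\K$ we have $\varphi_\K(g_kv/\norm{g_k})=\norm{g_k}^n\varphi_\K(v)\to\infty$, so $Tv\in\partial\K$. The convex set $T(\inte\K)$ therefore lies in a supporting hyperplane, and it spans the range of $T$.
\end{proof}

\subsection{On self-duality}
For the trivial group and $J=I$, the next proposition is due to Barker and Foran \cite{BF76}. Netzer \cite{N24} proved a closely related result for systems of cones. We include a proof of the version we need.

\begin{proposition}\label{prop:completion}
Suppose that $G^\dagger=G$. Every $G$-invariant subdual set with nonempty interior is contained in a $G$-invariant proper cone $\K$ with $\K=\K^*$.
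\end{proposition}
\begin{proof}
By Zorn's lemma, the set lies in a maximal $G$-invariant subdual set $\K$. Maximality makes $\K$ a closed convex cone. It has interior points and $\K\subseteq\K^*$, so both cones are proper. Both are $G$-invariant.

Suppose that $\K\neq\K^*$. A segment from $\inte\K$ to $(\inte\K^*)\setminus\K$ contains a point $k\in\partial\K\cap\inte\K^*$. Since $gk\in\K$, Lemma~\ref{lem:basic}~$(i)$ applied to $\K^*$ gives
$$
\ip{gk}{k}\geq c|gk|\geq c'\norm{g},\qquad g\in G,
$$
with $c,c'>0$. Hence every $v$ close to $k$ lies in $\K^*$ and satisfies $\ip{gv}{v}\geq0$ for all $g\in G$. Choose such a $v$ outside $\K$. Because $G^\dagger=G$, the set $\K\cup Gv$ is subdual, which contradicts maximality.
\end{proof}

The second construction is explicit, and it changes the cone only in a controlled region.

\begin{proposition}\label{prop:surgery}
Let $\K=\K^*$ and let $\K_1\subseteq\K$ be a closed convex cone. Put
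$$
D=\K\setminus\K_1,\qquad E=\K_1^*\setminus\K.
$$
If $E$ is subdual, then $\K'=\K_1\cup E=\K_1^*\setminus D$ satisfies $\K'=(\K')^*$. In particular, $\K'$ is a closed convex cone.
\end{proposition}
\begin{proof}
The sets $\K_1$ and $E$ are subdual and $E\subseteq\K_1^*$, so $\K'$ is subdual. Conversely, let $v\in(\K')^*$. Then $v\in\K_1^*$. If $v\in D$, there is $w\in\K_1^*$ with $\ip{v}{w}<0$. Since $v\in\K$, we have $w\notin\K$. Thus $w\in E\subseteq\K'$, a contradiction.
\end{proof}

\section{Orbits, boundary orders and free pairs}\label{sec:tools}
We use two standard theories. The first is that of globally subanalytic sets, which include semialgebraic sets and compact semianalytic sets. They are closed under first-order definitions, have finite analytic stratifications, and obey the usual dimension formulas for fibers and projections \cite{DM96}.

The second is the theory of smooth proper actions of Lie groups \cite[Chapter 2]{DK00}. Call a point \emph{principal} if its stabilizer, which is compact, acts trivially on the normal space to its orbit. Principal points are dense. A sufficiently small disc through a principal point, transversal to the orbit and of complementary dimension, meets each orbit at most once. The union of the orbits that meet the disc is open, and its projection onto the disc along orbits is a smooth submersion.

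\subsection{The orbit hull}
If $G$ preserves a proper cone $\K$, its \emph{orbit hull} is
$$
\widehat G_\K=\{h\in GL_n(\R)\mid hv\in Gv\ \ \forall v\in\inte\K\}.
$$
It contains $G$. If $G$ is discrete, then $\widehat G_\K=G$, because countably many proper subspaces $\ker(h-g)$ cannot cover an open set.

\begin{lemma}\label{lem:hull}
Suppose that $h\in GL_n(\R)$ satisfies $hv\in Gv$ for all $v$ in a nonempty open subset of $\inte\K$. Then $h\in\Aut_1(\K)$ and $h\in\widehat G_\K$. In particular, $\widehat G_\K=\widehat G_{\K'}$ for $G$-invariant proper cones whose interiors meet.
\end{lemma}
\begin{proof}
By analyticity, $\varphi_\K(hv)=\varphi_\K(v)$ on the convex open set $\Omega=\inte\K\cap h^{-1}(\inte\K)$. A boundary point of $\Omega$ cannot lie in $\inte\K$ or in $h^{-1}(\inte\K)$, since exactly one side of this identity would stay bounded there. Hence $\Omega=\inte\K=h^{-1}(\inte\K)$. So $h\in\Aut(\K)$, and the identity gives $|\det h|=1$.

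Let $\mu$ be a right Haar measure on $G$. If $g,g'\in G$ have norm at most $R$ and $\norm{g-g'}\leq R^{1-n}$, then $\norm{g'g^{-1}-I}\leq1$. Thus $\{g\in G\mid\norm{g}\leq R\}$ is covered by polynomially many right translates of one compact set, and its measure grows at most polynomially in $R$. By Lemma~\ref{lem:basic}~$(i)$, for each $w\in\inte\K^*$ the integral
$$
\Phi_w(v)=\int_Ge^{-\ip{gv}{w}}\,d\mu(g)
$$
defines an analytic $G$-invariant function on $\inte\K$. By analyticity again, $\Phi_w(hv)=\Phi_w(v)$ for all $v\in\inte\K$ and $w\in\inte\K^*$.

The images of $\mu$ under $g\mapsto gv$ and $g\mapsto ghv$ therefore have the same Laplace transform, so they are equal. Their supports are the orbits $Gv$ and $Ghv$, which are closed by Lemma~\ref{lem:basic}~$(i)$. Hence $hv\in Gv$.
\end{proof}

The next lemma reduces this condition to finitely many orbits.

\begin{lemma}\label{lem:generic}
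Let $N=n^2+1$. Almost every $(x_1,\ldots,x_N)\in V^N$ has the following property. If $h\in GL_n(\R)$ satisfies $hx_i\in Hx_i$ for all $i$, then there is an index $i$ such that $hv\in Hv$ for all $v$ near $x_i$.
\end{lemma}
\begin{proof}
For $j\in\mathbb N$, let $H_j=\{g\in H\mid\norm{g}\leq j,\ \norm{g^{-1}}\leq j\}$ and $Z_{j,h}=\{v\mid hv\in H_jv\}$. As $h$ varies, the sets $Z_{j,h}\setminus\inte Z_{j,h}$ form a globally subanalytic family, and each has dimension at most $n-1$. Therefore
$$
\bigcup_{h\in GL_n(\R)}(Z_{j,h}\setminus\inte Z_{j,h})^N
$$
has dimension at most $n^2+N(n-1)<Nn$. Any tuple outside these countably many null sets has the required property.
\end{proof}

\subsection{The order of a boundary point}
The following invariant is a real-valued variant of the differentiability class used in \cite{IL19}.

\begin{definition}
Let $\K$ be a proper cone and $0\neq z\in\partial\K$. The \emph{order} $\ord_\K(z)$ is the supremum of the numbers $p\in[1,2]$ such that, for some normal $w$ at $z$,
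$$
\dist(z+\eta,\K)=O(|\eta|^p)\qquad\text{as }\eta\to0\text{ with }\ip{\eta}{w}=0.
$$
For $p\in(1,2)$, the point $z$ is \emph{$p$-marked} if it has order $p$ and every boundary point near $z$ has order $p$ or $2$.
\end{definition}

Both notions depend only on $\K$ near $z$ and are preserved by linear isomorphisms. The order is $2$ where the boundary is $C^2$. It is $1$ where the supporting hyperplane is not unique.

\begin{lemma}\label{lem:order}
Let $\K$ be a proper cone.
\begin{enumerate}[$(i)$]
\item There are at most countably many $p$ for which $\K$ has a $p$-marked point. If $\K$ is semialgebraic, there are finitely many.
\item Let $w$ be a normal at $v$, and suppose that for some $c>0$
\begin{equation}\label{eq:growth}
\ip{v'}{w}\geq c\,\dist(v',\R v)^2\qquad\text{for all unit vectors }v'\in\K.
\end{equation}
Then $\ord_{\K^*}(w)=2$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ Fix a countable base of open sets. To each such $p$, assign a basic set on which the order takes the value $p$ and no value outside $\{p,2\}$. This assignment is injective.

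Now let $\K$ be semialgebraic. At the points $z$ with a unique supporting hyperplane $w^\perp$, the functions $s\mapsto\max\{\dist(z+\eta,\K)\mid\eta\in w^\perp,\ |\eta|\leq s\}$ form a semialgebraic family. They satisfy nontrivial polynomial equations of bounded degree. Their leading exponents at $s=0$ are slopes of Newton polygons of bounded size, so only finitely many occur.

$(ii)$ Let $\ip{\eta}{v}=0$, let $v'\in\K$ be a unit vector, and put $s=\dist(v',\R v)$. Then
$$
\ip{v'}{w+\eta}\geq cs^2-|\eta|s\geq-|\eta|^2/(4c).
$$
Hence $w+\eta+|\eta|^2u\in\K^*$ for a suitable fixed $u\in\inte\K^*$.
\end{proof}

\subsection{Free pairs}
\begin{definition}\label{def:free}
Let $\K$ be a $G$-invariant proper cone, let $0\neq x\in\partial\K$ and let $y$ be a normal at $x$. The pair $(x,y)$ is \emph{free} if there are $c,R>0$ such that
$$
\ip{gx}{y}\geq c\norm{g}\qquad\text{for all }g\in G\text{ with }\norm{g}\geq R.
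$$
A vector $v$ is \emph{acute} if there is $c>0$ with $\ip{gv}{v}\geq c\norm{g}$ for all $g\in G$.
\end{definition}

Roughly speaking, freeness means that distant translates of $x$ stay away from the supporting hyperplane $y^\perp$. For compact $G$, every pair is free. If $\K=\K^*$, every interior point of $\K$ is acute, by Lemma~\ref{lem:basic}~$(i)$.

\begin{lemma}\label{lem:free}
Let $(x,y)$ be a free pair. There are $c,R>0$ such that the following hold for all sufficiently small open balls $O_x$ and $O_y$ centered at $x$ and $y$.
\begin{enumerate}[$(i)$]
\item Let $v\in O_x$, $w\in O_y$ and $g\in G$. Then $|gv|\geq c\norm{g}$ and $|g^\dagger w|\geq c\norm{g}$. If $\norm{g}\geq R$, then $\ip{gv}{w}\geq c\norm{g}$.
\item $H$ acts properly on $HO_x$.
\item If $Q\subseteq O_x$ is compact, every nonzero point of $\overline{HQ}$ lies in $HQ$ or in the range of a limit map. If $G^\dagger=G$, the same holds for compact $Q\subseteq O_y$.
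\item If $G^\dagger=G$ and $x$ is acute, then $HO_x$ is subdual, consists of acute vectors and is disjoint from $HO_y$. If $y$ is also acute, then $HO_y$ is subdual.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ Replacing $(x,y)$ by $(v,w)$ changes $\ip{gx}{y}$ by a small multiple of $\norm{g}$. This gives the last inequality. It implies the first two for $\norm{g}\geq R$, after decreasing $c$. The remaining $g$ form a compact set of invertible matrices.

$(ii)$ Suppose that $\lambda gv=v'$ with $\lambda>0$ and $v,v'\in O_x$. If $\norm{g}\geq R$, then $\ip{v'}{y}\geq c\lambda\norm{g}\geq c|v'|/|v|$. This is false for small $O_x$, because $\ip{x}{y}=0$. So $\norm{g}<R$, and $\lambda$ stays in a compact subset of $\R_{++}$. Thus $\{h\in H\mid hO_x\cap O_x\neq\emptyset\}$ is relatively compact in $H$. Properness follows, since every compact subset of $HO_x$ is covered by finitely many translates of $O_x$.

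$(iii)$ Let $\lambda_kg_kq_k\to z\neq0$ with $q_k\to q\in Q$. If a subsequence of $g_k$ is bounded, then $z\in Hq$. Otherwise a subsequence of $g_k/\norm{g_k}$ tends to a limit map $T$. We have $Tq\neq0$ by $(i)$, so $z\in\R_{++}Tq$.

$(iv)$ As in $(i)$, we have $\ip{gv}{v'}\geq c\norm{g}$ for all $g\in G$ and $v,v'\in O_x$, and likewise for $O_y$ if $y$ is acute. This gives subduality and acuteness. If $\lambda gv=w\in O_y$, then $\ip{w}{x}\geq c|w|/|v|$, which is false for small $O_y$.
\end{proof}

We call $x\in\partial\K$ \emph{round} if $\partial\K$ is $C^\infty$ near $x$ and its section by an affine hyperplane transversal to $\R x$ has definite second fundamental form at $x$. A round point has a unique supporting hyperplane, which meets $\K$ only in the ray of $x$. A cone with a free pair need not have round points, but it can be deformed so as to acquire one.

\begin{proposition}\label{prop:round}
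Let $\K$ be a $G$-invariant proper cone with a free pair $(x,y)$. Then $\K$ is a limit of $G$-invariant proper cones $L$ having a free pair $(x_0,y_0)$ with $x_0$ round. If $G^\dagger=G$, $\K=\K^*$ and $x$ is acute, we can also require that $L=L^*$ and that $x_0$ and $y_0$ be acute.
\end{proposition}
\begin{proof}
Let $X\subseteq\inte\K$ and $Y\subseteq\inte\K^*$ be compact. In the second case, enlarge them so that $X=Y$. Take $O_x,O_y$ as in Lemma~\ref{lem:free}. For $w\in Y$ we have $\ip{gx}{w}\geq c'|gx|\geq cc'\norm{g}$ with a fixed $c'>0$. After shrinking $O_x$, we get
\begin{equation}\label{eq:Y}
\ip{gv}{w}\geq0\qquad(g\in G,\ v\in O_x,\ w\in Y).
\end{equation}
Fix a closed ball $B_0\subseteq\inte\K^*$. For small $\delta>0$, the ball $B=y+\delta B_0$ lies in $O_y\cap\inte\K^*$. Define
$$
S=\{v\mid\ip{gv}{w}\geq0\ \ \forall g\in G,\ \forall w\in B\}.
$$
This is a $G$-invariant proper cone containing $\K$. Fix $e\in\inte\K$. Since $\ip{x}{y}=0<\ip{e}{y}$, we have $x-C\delta e\notin S$ for a constant $C$ independent of $\delta$. So $\partial S$ meets $O_x$ when $\delta$ is small.

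By Lemma~\ref{lem:free}~$(i)$, only the inequalities with $\norm{g}\leq R$ matter inside $O_x$. Hence $\partial S\cap O_x$ is a subanalytic topological hypersurface, and it is analytic near one of its points $x_0$. By compactness, some inequality is active there, say $\ip{g_0x_0}{w_0}=0$. Then $g_0^{-1}B^*$ is a cone over an ellipsoid, contains $S$, and has $x_0$ on its boundary. Therefore $x_0$ is a round point of $S$, with normal $y_0=g_0^\dagger w_0\in\inte\K^*$. The pair $(x_0,y_0)$ is free, because $\ip{gx_0}{y_0}=\ip{g_0gx_0}{w_0}$.

In the first case, take $L=S\cap(G^\dagger Y)^*$. It contains $\K$, its dual contains $Y$, and it agrees with $S$ on $O_x$ by \eqref{eq:Y}.

In the second case, consider the set
$$
G\bigl((S\cap O_x)\cup B\cup Y\bigr).
$$
It is subdual by Lemma~\ref{lem:free}~$(iv)$, the definition of $S$, \eqref{eq:Y}, and the inclusion $B\cup Y\subseteq\K$. Proposition~\ref{prop:completion} extends it to an invariant cone $L=L^*$. We have $S\cap O_x\subseteq L\subseteq(GB)^*=S$, so again $L$ agrees with $S$ on $O_x$. Finally, $x_0\in O_x$ and $y_0\in\inte\K$ are acute.
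\end{proof}

\section{Main results}\label{sec:main}
We begin with the construction on which both theorems rest.

\begin{proposition}\label{prop:mark}
Suppose that every orbit of $H$ has codimension at least two. Let $\K$ be a $G$-invariant proper cone with a free pair $(x,y)$, where $x$ is round.
\begin{enumerate}[$(i)$]
\item $\K$ is a limit of proper cones $\K'$ with $\Aut_1(\K')=\widehat G_\K$.
\item If $G^\dagger=G$, $\K=\K^*$ and $x,y$ are acute, we can also require $\K'=(\K')^*$.
\end{enumerate}
In either case, if $G$ and $\K$ are semialgebraic, then $\K'$ can be chosen semialgebraic.
\end{proposition}
\begin{proof}
The proof has five parts. Take $O_x,O_y$ as in Lemma~\ref{lem:free}, so small that every point of $\partial\K\cap O_x$ is round. Let $N=n^2+1$. By Lemma~\ref{lem:order}~$(i)$, we can fix distinct exponents $p_1,\ldots,p_N\in(1,2)$ such that $\K$ has no $p_i$-marked point for any $i$.

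\medskip
\noindent\fbox{I} \emph{Invariant coordinates.}
The group $H$ acts properly on the smooth hypersurface $\Sigma=\partial\K\cap HO_x$. Move $x$ slightly in $\Sigma\cap O_x$, and its normal $y$ slightly in $O_y$, so that $x$ is principal for this action. The stabilizer of $x$ is compact and preserves each side of $\Sigma$. It therefore acts trivially on $V/T_x\Sigma$, and $x$ is also principal in $HO_x$.

Project onto a transversal affine disc and straighten the image of $\Sigma$. This gives an open $H$-invariant neighborhood $U\subseteq HO_x$ of $x$ and a smooth submersion
$$
(t,\sigma):U\to\R\times\R^k,\qquad (t,\sigma)(x)=(0,0),\qquad \K\cap U=\{t\geq0\},
$$
whose nonempty fibers are the $H$-orbits in $U$. The codimension hypothesis gives $k\geq1$.

Take $u\in\inte\K^*$ with $\ip{x}{u}=1$, and let $\mathcal A=\{v\mid\ip{v}{u}=1\}$. Since $x$ is round, the Hessian of $t|_{\mathcal A}$ at $x$ is negative definite on the kernel of its differential. Replace $t$ by $t-Mt^2$ with $M$ large, and shrink $U$. We obtain $r,\kappa>0$ such that $t+\kappa|\cdot|^2$ is concave on the closed ball
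$$
B=\{v\in\mathcal A\mid|v-x|\leq2r\}\subseteq U\cap O_x.
$$

\medskip
\noindent\fbox{II} \emph{Removing a layer.}
Let $0<\rho<r$ and $Q=\{v\in\mathcal A\mid|v-x|\leq\rho\}$. The image of the relative interior of $Q$ under $(t,\sigma)$ contains a box $(-\tau,\tau)\times\Delta$ around the origin. Choose nonnegative $C^2$ functions $\chi_1,\ldots,\chi_N$ on $\R^k$ with disjoint compact supports in $\Delta$, such that $\chi_i=1$ near the closure of an open ball $\Delta_i$.

For small $\varepsilon>0$, choose $x_1,\ldots,x_N\in Q$ with the property in Lemma~\ref{lem:generic} and with
$$
t_i:=t(x_i)\in(0,\varepsilon),\qquad s_i:=\sigma(x_i)\in\Delta_i.
$$
This is possible because that property is unaffected by positive rescaling of the $x_i$. Define
$$
f(s)=\sum_{i=1}^N\chi_i(s)\bigl(t_i+\varepsilon|s-s_i|^{p_i}\bigr),\qquad F=t-f\circ\sigma.
$$
The function $f$ is nonnegative and $C^1$. It is convex near each $\overline{\Delta_i}$ and $C^2$ away from the points $s_i$. There is a constant $C$, independent of $\varepsilon$ and of the $x_i$, such that $f\leq C\varepsilon$, $|\nabla f|\leq C\varepsilon$ and $f+C\varepsilon|\cdot|^2$ is convex. The same bounds hold for $f\circ\sigma$ on $B$, with a larger $C$. We may thus take $\varepsilon$ so small that
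\begin{equation}\label{eq:small}
\max f<\min\{\tau,\kappa r^2/4\},\qquad dF\neq0\text{ on }B,\qquad
F+\tfrac{\kappa}{2}|\cdot|^2\text{ is concave on }B.
\end{equation}
Put
$$
D=\{v\in\K\cap U\mid F(v)<0\},\qquad\K_1=\K\setminus D.
$$
Then $\K_1$ is closed and $H$-invariant, and $\K_1\cap U=\{F\geq0\}$. Since the fibers of $(t,\sigma)$ are orbits, $D\subseteq HQ$.

We claim that $\K_1$ is convex. Suppose that a segment with endpoints in $\K_1$ contains a point $q\in D$. After applying an element of $H$ and rescaling the endpoints, we may assume that the segment lies in $\mathcal A$ and that $q\in Q$. At the midpoint of any segment of length $r$ in $B\cap\K$ we have $t\geq\kappa r^2/4$, so that midpoint is not in $D$. Hence our segment contains a point of $\K_1\cap B$ on each side of $q$. Concavity of $F$ gives $F(q)\geq0$, a contradiction.

Next, let $v\in Q\cap\K$ and $g\in G$, and put $w=(g^{-1})^\dagger y\in\K^*$. Lemma~\ref{lem:free}~$(i)$ gives $|w|\geq c$ and $|gv|\geq c$, while $\ip{gv}{w}=\ip{v}{y}\leq\rho|y|$. So all unit vectors of $D$ are within $\rho|y|/c^2$ of $\partial\K$. Consequently,
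\begin{equation}\label{eq:exhaust}
\text{any given compact subset of }\inte\K\text{ lies in }\K_1\text{ once }\rho\text{ is small,}
\end{equation}
whatever the later choices are. In particular, $\K_1$ is proper.

\medskip
\noindent\fbox{III} \emph{The boundary of $\K_1$.}
A point of $\partial\K_1\cap HQ$ with $\sigma=s_i$ has $t=t_i$, so it lies in $Hx_i$. At the other points of $\partial\K_1\cap HQ$, the function $F$ is $C^2$ and the order is $2$. At $x_i$ we have
$$
F(x_i+\eta)=dt_{x_i}(\eta)-\varepsilon|d\sigma_{x_i}(\eta)|^{p_i}+O(|\eta|^2).
$$
Near $x_i$, the distance to $\K_1$ is comparable to $\max\{-F,0\}$. Since $(t,\sigma)$ is a submersion and $k\geq1$, the map $d\sigma_{x_i}$ is not zero on $\ker dt_{x_i}$. Thus $x_i$ has order exactly $p_i$, and it is $p_i$-marked.

Now let $v\in\partial\K_1$ lie in the relative interior of $B$. By \eqref{eq:small},
$$
dF_v(v'-v)\geq\tfrac{\kappa}{2}|v'-v|^2\qquad(v'\in\K_1\cap B).
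$$
By convexity, this extends to the compact set $\K_1\cap\mathcal A$ with a smaller constant. So $\K_1$ has a unique supporting hyperplane at $v$ and satisfies \eqref{eq:growth} there.

\medskip
\noindent\fbox{IV} \emph{Restoring self-duality.}
In case $(i)$, put $\K'=\K_1$ and $E=\emptyset$. In case $(ii)$, put $E=\K_1^*\setminus\K$. We show that $E$ is subdual when $\rho$ is small.

On $\K\cap\mathcal A$, the functional $\ip{\cdot}{y}$ vanishes only at $x$. We can therefore fix a closed ball $Q_y\subseteq O_y$ centered at $y$, independent of $\rho$, such that
\begin{equation}\label{eq:Qy}
v\in\K\cap\mathcal A,\quad w\in Q_y,\quad\ip{v}{w}\leq0\quad\Longrightarrow\quad|v-x|<r.
\end{equation}
For small $\rho$, every $w\in\K_1^*$ with $|w|=|y|$ that is negative somewhere on $Q$ belongs to $Q_y$. Indeed, by \eqref{eq:exhaust}, a limit of such vectors as $\rho\to0$ lies in $\K^*$ and vanishes at $x$, so it equals $y$.

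Let $w\in E$. Then $w$ is negative at a point of $\K$. That point must lie in $D$, so it has the form $hq$ with $h\in H$ and $q\in Q$. Hence $h^\dagger w\in\R_{++}Q_y$. This proves that
$$
E\subseteq HQ_y\subseteq HO_y.
$$
By Lemma~\ref{lem:free}~$(iv)$, $E$ is subdual. By Proposition~\ref{prop:surgery}, the $G$-invariant cone $\K'=\K_1\cup E$ satisfies $\K'=(\K')^*$.

The open sets $HO_x$ and $HO_y$ are disjoint. So $\K'$ agrees with $\K_1$ on the first and with $\K_1^*$ on the second. By \eqref{eq:Qy}, each $w\in\partial\K_1^*\cap Q_y$ is a normal of $\K_1$ at a point in the relative interior of $B$. Part III and Lemma~\ref{lem:order}~$(ii)$ now give
\begin{equation}\label{eq:dualorder}
\ord_{\K'}(z)=2\qquad\text{for all }z\in\partial\K'\cap HQ_y.
\end{equation}
In both cases, \eqref{eq:exhaust} shows that $\K$ is a limit of the cones $\K'$ so constructed.

\medskip
\noindent\fbox{V} \emph{The automorphisms of $\K'$.}
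Let $h\in\Aut_1(\K')$, fix $i$ and put $z=hx_i$. Like $x_i$, the point $z$ is $p_i$-marked for $\K'$, and its unique supporting hyperplane meets $\K'$ only in the ray of $z$.

First, $z$ is not in the range of a limit map $T=\lim g_\ell/\norm{g_\ell}$. Suppose otherwise. By Lemma~\ref{lem:basic}~$(ii)$, that range lies in the supporting hyperplane at $z$, so $T\K'\subseteq\R_+z$. Take $j\neq i$. Lemma~\ref{lem:free}~$(i)$ gives $Tx_j\neq0$, so positive multiples of $g_\ell x_j$ converge to $z$. These points have order $p_j\notin\{p_i,2\}$, which is impossible because $z$ is $p_i$-marked.

Next, $z\in\overline D\cup\overline E$. Otherwise $\K'$ would agree with $\K$ near $z$, and $\K$ has no $p_i$-marked point. By Lemma~\ref{lem:free}~$(iii)$, it follows that $z\in HQ$ or, in case $(ii)$, that $z\in HQ_y$. The latter is excluded by \eqref{eq:dualorder}. Hence $z\in HQ$, and Part III gives $z\in Hx_i$.

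We have shown that $hx_i\in Hx_i$ for every $i$. By Lemma~\ref{lem:generic}, $hv\in Hv$ for all $v$ in a nonempty open subset of $\inte\K'$. Write $hv=\lambda gv$ with $\lambda>0$ and $g\in G$. Applying $\varphi_{\K'}$ gives $\lambda=1$. Lemma~\ref{lem:hull} now yields $h\in\widehat G_{\K'}$. The same lemma gives $\widehat G_{\K'}\subseteq\Aut_1(\K')$ and $\widehat G_{\K'}=\widehat G_\K$. Therefore $\Aut_1(\K')=\widehat G_\K$.

Finally, suppose that $G$ and $\K$ are semialgebraic. By Lemma~\ref{lem:order}~$(i)$, the $p_i$ can be taken rational. The projection in Part I sends $v$ to the unique point of $Hv$ in an affine disc, so it is semialgebraic. The image of $\Sigma$ is locally the graph of a smooth semialgebraic function, so $t$ and $\sigma$ can be taken semialgebraic. With piecewise polynomial $\chi_i$, the sets $\K_1$, $E$ and $\K'$ are semialgebraic.
\end{proof}

From now on $J=I$, except where stated. We first treat a prescribed representation.

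\begin{theorem}\label{thm:linear}
Let $G$ be a closed group of matrices of determinant $\pm1$ such that every orbit of $\R_{++}G$ has codimension at least two. Let $\K$ be a $G$-invariant proper cone with a free pair $(x,y)$.
\begin{enumerate}[$(i)$]
\item $\K$ is a limit of proper cones $\K'$ with $\Aut_1(\K')=\widehat G_\K$.
\item If $G^T=G$, $\K=\K^*$ and $x$ is acute, then $\K$ is a limit of proper cones $\K'=(\K')^*$ with $\Aut_1(\K')=\widehat G_\K$.
\end{enumerate}
Consequently, $G=\Aut_1(\K')$ for some proper cone $\K'$ whose interior meets that of $\K$ if and only if $G=\widehat G_\K$. Under the hypotheses of $(ii)$, the same equivalence holds with $\K'$ self-dual.
\end{theorem}
\begin{proof}
Enlarge the compact sets $X$ and $Y$ in the definition of a limit to nonempty compact neighborhoods, and apply Proposition~\ref{prop:round}. Then apply Proposition~\ref{prop:mark} to the resulting cone $L$. By Lemma~\ref{lem:hull}, $\widehat G_L=\widehat G_\K$. That lemma also gives the necessity in the last two assertions.
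\end{proof}

We now allow the representation to vary, and obtain the classification up to isomorphism.

\begin{theorem}\label{thm:abstract}
Let $\Gamma$ be a topological group.
\begin{enumerate}[$(i)$]
\item The following are equivalent:
\begin{enumerate}[(a)]
\item $\Gamma\cong\Aut_1(\K)$ for a proper cone $\K$;
\item $\Gamma\cong\Aut_1(\K)$ for a proper cone $\K$ such that $A\K=\K^*$ for some symmetric invertible matrix $A$;
\item $\Gamma$ is isomorphic to a closed subgroup of some $GL_m(\R)$.
\end{enumerate}
\item $\Gamma\cong\Aut_1(\K)$ for a proper cone $\K$ that is self-dual under some inner product if and only if $\Gamma$ is isomorphic to a closed subgroup of some $GL_m(\R)$ that is stable under transposition.
\end{enumerate}
Both statements remain true if the cones and the subgroups are all required to be semialgebraic.
\end{theorem}
\begin{proof}
The group $\Aut_1(\K)$ is closed, and it is semialgebraic if $\K$ is. If $\K$ is self-dual, choose orthonormal coordinates for an inner product that makes it so. Then $\Aut_1(\K)^T=\Aut_1(\K^*)=\Aut_1(\K)$. This proves necessity.

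Conversely, let $\Gamma\subseteq GL_m(\R)$ be closed. Let $\mathcal S$ be the space of symmetric matrices of order $m+1$, with the trace inner product. Put $\ell=\dim\mathcal S+1$, $d=2\ell(m+1)$ and $V=\mathcal S^\ell\times\mathcal S^\ell\times\R$. For $g\in GL_m(\R)$, let $\tilde g=\operatorname{diag}(g,1)$ and $\theta(g)X=\tilde gX\tilde g^T$. Letting $\theta(g)$ act on each component of $\mathcal S^\ell$, define
$$
\pi(g)(X,Y,z)=\bigl(\theta(g)X,\ \theta(g^{-T})Y,\ z\bigr).
$$
The homomorphism $\pi$ is injective, $\det\pi(g)=1$ and $\norm{\pi(g)}=\max\{\norm{\tilde g}^2,\norm{\tilde g^{-1}}^2\}$. So $\pi$ is a proper map, and $G=\pi(\Gamma)$ is a closed group isomorphic to $\Gamma$. The orbits of $H$ have dimension at most $m^2+1\leq\dim V-2$.

For $(i)$, let $J(X,Y,z)=(Y,X,z)$. Then $\pi(g)^\dagger=\pi(g^{-1})$. For $(ii)$, where $\Gamma^T=\Gamma$, let $J=I$. Then $\pi(g)^\dagger=\pi(g^T)$. In both cases $G^\dagger=G$.

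Consider the $G$-invariant semialgebraic cone
$$
\K_0=\Bigl\{(X,Y,z)\ \Big|\ X_j,Y_j\succeq0,\ \ |z|\leq\sqrt d\,\Bigl(\prod_{j=1}^\ell\det X_j\det Y_j\Bigr)^{1/d}\Bigr\}.
$$
View $(X,Y)$ as a block diagonal matrix of order $d$. For such a matrix $Z\succeq0$, the infimum of $\tr(ZW)$ over block diagonal $W\succ0$ with $\det W=1$ is $d(\det Z)^{1/d}$. This shows that $\K_0$ equals its Euclidean dual. Since $J\K_0=\K_0$, we have $\K_0=\K_0^*$ for either choice of $J$.

Let $x=(I,\ldots,I,\sqrt d)$ and $y=(I,\ldots,I,-\sqrt d)$. The Hessian of $(\det Z)^{1/d}$ at $I$ is $W\mapsto d^{-2}(\tr W)^2-d^{-1}\tr W^2$, which is negative unless $W\in\R I$. Hence $x$ is round. Put
$$
a(g)=\ell\tr(\tilde g\tilde g^T)+\ell\tr\bigl((\tilde g\tilde g^T)^{-1}\bigr)\geq\norm{\pi(g)}.
$$
Then
$$
\ip{\pi(g)x}{y}=a(g)-d,\qquad\ip{\pi(g)x}{x}=\ip{\pi(g)y}{y}=a(g)+d.
$$
So $(x,y)$ is a free pair of acute vectors. Proposition~\ref{prop:mark}~$(ii)$ gives a cone $\K$ whose Euclidean dual is $J\K$ and for which $\Aut_1(\K)=\widehat G_{\K_0}$. It is semialgebraic if $\Gamma$ is.

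It remains to prove that $\widehat G_{\K_0}=G$. Let $h\in\widehat G_{\K_0}$. It preserves the coordinate $z$, so
$$
h(X,Y,z)=\bigl(h_1(X,Y)+zb_1,\ h_2(X,Y)+zb_2,\ z\bigr)
$$
with $h_1,h_2$ linear. Regard $X\in\mathcal S^\ell$ as the linear map $\xi\mapsto\sum_j\xi_jX_j$ from $\R^\ell$ to $\mathcal S$. The kernels of the surjective maps $X$ with positive definite components are lines, and their nonzero points fill a nonempty open set $\Xi\subseteq\R^\ell$.

When $(X,Y,0)\in\inte\K_0$, we have $h_1(X,Y)=\theta(g)X$ for some $g\in\Gamma$. For fixed $\xi\in\Xi$, such pairs $(X,Y)$ fill a nonempty open subset of the subspace $\{X\xi=0\}$. By linearity,
$$
X\xi=0\quad\Longrightarrow\quad h_1(X,Y)\xi=0\qquad(\xi\in\Xi).
$$
Thus $h_1(X,Y)\xi=A_\xi X\xi$ for a linear map $A_\xi$ of $\mathcal S$. Choose a basis of $\R^\ell$ in $\Xi$, and one more vector of $\Xi$ with nonzero coordinates in that basis. Comparing them shows that the corresponding maps $A_\xi$ coincide. Hence $h_1(X,Y)=A_1X$ for a single map $A_1$. Likewise, $h_2(X,Y)=A_2Y$.

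Evaluating $h$ at one interior point $(X,Y,0)$ with $X$ and $Y$ surjective gives $A_1=\theta(g)$ and $A_2=\theta(g^{-T})$ for some $g\in\Gamma$. Then $\pi(g)^{-1}h$ is an automorphism of $\K_0$ of the form $(X,Y,z)\mapsto(X+zb_1',Y+zb_2',z)$. All its positive and negative powers send $x$ to a point with positive semidefinite blocks. Hence $b_1'=b_2'=0$ and $h=\pi(g)$.
\end{proof}

\begin{corollary}\label{cor:lie}
A finite-dimensional real Lie algebra is isomorphic to the Lie algebra of $\Aut_1(\K)$ for a self-dual cone $\K$ if and only if it is reductive. The cone can be chosen semialgebraic.
\end{corollary}
\begin{proof}
A matrix Lie algebra that is stable under transposition is reductive \cite[Section I.8]{K02}. Conversely, consider $\mathfrak s\oplus\R^a$ with $\mathfrak s$ semisimple. The algebraic group $\Aut(\mathfrak s)$ has Lie algebra $\mathfrak s$. It is stable under transposition for the inner product defined by a Cartan involution \cite[Section VI.2]{K02}. Apply Theorem~\ref{thm:abstract}~$(ii)$ to its product with the positive diagonal matrices of order $a$.
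\end{proof}

A compact group that preserves a proper cone fixes an interior point. In suitable coordinates it is therefore a subgroup of $O(m)$ acting on $\R\times\R^m$ through the second factor. The next corollary thus covers all compact groups in dimension at least three.

\begin{corollary}\label{cor:compact}
Let $m\geq2$, let $G$ be a closed subgroup of $O(m)$ acting on $\R\times\R^m$, and put
$$
\widehat G=\{h\in O(m)\mid ha\in Ga\ \ \forall a\in\R^m\}.
$$
\begin{enumerate}[$(i)$]
\item $G=\Aut_1(\K)$ for a proper cone $\K\subseteq\R^{m+1}$ if and only if $G=\widehat G$ and $G\neq O(m)$.
\item $G=\Aut_1(\K)$ for a proper cone $\K\subseteq\R^{m+1}$ that is self-dual under some inner product if and only if $G=\widehat G$ and $-I\notin G$.
\end{enumerate}
The cones can be chosen semialgebraic and arbitrarily close to $\mathcal L_2^{m+1}$. The condition $G=\widehat G$ holds for every finite group.
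\end{corollary}
\begin{proof}
The orbit hull of $G$ with respect to $\mathcal L_2^{m+1}$ is $\widehat G$. If $G=\widehat G\neq O(m)$, then $G$ is not transitive on the unit sphere. Since the sphere is connected, all orbits in it have dimension at most $m-2$. So the orbits of $H$ have codimension at least two, and Proposition~\ref{prop:mark}~$(i)$ applies to $\mathcal L_2^{m+1}$.

If $-I\notin G=\widehat G$, there is a unit vector $a$ with $-a\notin Ga$. Then $1+a^Tga>0$ on the compact group $G$. Thus $(1,a)$ and $(1,-a)$ are acute, and Proposition~\ref{prop:mark}~$(ii)$ applies.

Conversely, let $G=\Aut_1(\K)$. Every $G$-invariant set is $\widehat G$-invariant, so $G=\widehat G$. An $O(m)$-invariant proper cone is a cone over a ball, and its group $\Aut_1$ is not compact. So $G\neq O(m)$.

Suppose also that $\K$ is self-dual under an inner product $(\cdot,\cdot)$. Then $G$ is stable under the corresponding adjoint $g\mapsto g^*$. The element $g^*g$ is positive definite and lies in a compact group, so it is the identity. Thus $G$ preserves $(\cdot,\cdot)$. If $-I\in G$, then $e=(1,0)$ is orthogonal to $\{0\}\times\R^m$, and one of $\pm e$ is interior to $\K$. Replacing $\K$ by $-\K$ and rescaling the inner product if necessary, we may assume that $e\in\inte\K$ and $(e,e)=1$. The base $C=\{a\mid(1,a)\in\K\}$ is symmetric, and self-duality says that $C$ is the polar of $-C=C$. Hence $C$ is the unit ball of $(\cdot,\cdot)$. This contradicts the compactness of $G$.
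\end{proof}

The free pair can also be found automatically for the larger class of groups that preserve a \emph{strictly convex} cone, that is, a proper cone whose nonzero proper faces are rays.

\begin{corollary}\label{cor:strict}
Suppose that $G$ preserves a strictly convex cone and that every orbit of $\R_{++}G$ has codimension at least two. Let $\K\neq L$ be $G$-invariant proper cones whose interiors meet. Then $\widehat G_\K=\Aut_1(\K')$ for a proper cone $\K'$. If $G^T=G$, $\K=\K^*$ and $L=L^*$, then $\K'$ can be chosen self-dual.
\end{corollary}
\begin{proof}
Take a closed ball $B\subseteq\inte\K\cap\inte L$ with center $e$. By Lemma~\ref{lem:basic}~$(ii)$, applied to the strictly convex cone, each limit map has rank one. Write it as $T=\xi\eta^T$ with $\ip{\eta}{e}>0$. Since $T$ maps both $\K$ and $L$ into themselves, we have $\xi\in\K\cap L$ and $\eta\in\K^*\cap L^*$.

As $\widehat G_\K=\widehat G_L$, we may assume that $\K\not\subseteq L$. Choose $v_0\in\inte\K$ and $y\in\inte L^*$ with $\ip{v_0}{y}<0$. For every $v\in[v_0,e]$ and every limit map,
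$$
\ip{Tv}{y}=\ip{\xi}{y}\ip{\eta}{v}>0.
$$
By compactness, $\ip{gv}{y}\geq c\norm{g}$ on this segment for all $g\in G$ of large norm. So $\min_{g\in G}\ip{gv}{y}$ is attained and is continuous in $v$. It is negative at $v_0$ and positive at $e$. At a zero, replace $v$ by a minimizing translate $x\in\inte\K$. Then $\ip{x}{y}=0$ and $\ip{gx}{y}\geq0$ for all $g\in G$.

The pair $(x,y)$ is free for the closed convex cone generated by $G(B\cup\{x\})$, so Theorem~\ref{thm:linear}~$(i)$ applies. In the self-dual case, $x$ is acute and $G(B\cup\{x,y\})$ is subdual. Apply Proposition~\ref{prop:completion} and then Theorem~\ref{thm:linear}~$(ii)$.
\end{proof}

Three groups acting on $\mathcal L_2^{m+1}$, each equal to its orbit hull, show that the hypotheses of Theorem~\ref{thm:linear} are needed. By Corollary~\ref{cor:compact}, the codimension condition cannot be dropped for $O(m)$, and acuteness cannot be dropped for the generalized permutation matrices. A free pair is needed because a cocompact lattice in $\Aut_1(\mathcal L_2^{m+1})$ preserves no other proper cone whose interior meets $\inte\mathcal L_2^{m+1}$. Indeed, every boundary ray occurs as $\xi$ and as $\eta$ in its limit maps $\xi\eta^T$. We do not classify, in a prescribed representation, the noncompact groups that fail these hypotheses.

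We end with the dependence of self-duality on the inner product, which was emphasized in \cite{IL19}. Call two inner products \emph{equivalent} for $\K$ if an automorphism of $\K$ carries one to the other.

\begin{corollary}\label{cor:lattice}
For a semialgebraic self-dual cone, all inner products that make it self-dual are equivalent. For general cones this fails. For every $m$, there is a self-dual cone whose equivalence classes of such inner products correspond bijectively to the isometry classes of positive definite integral unimodular lattices of rank $m$.
\end{corollary}
\begin{proof}
Choose coordinates in which $\K=\K^*$. The inner product $v^TPw$ makes $\K$ self-dual exactly when $P\K=\K^*$, see \cite[Proposition 1]{IL19} and its proof. So these inner products are the symmetric positive definite elements $P$ of $\Aut(\K)$, and equivalence is given by $P\mapsto g^TPg$ with $g\in\Aut(\K)$.

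Let $\K$ be semialgebraic. A polynomial that vanishes at all integer powers of $P$ vanishes at all real powers, since a nonzero real exponential sum has finitely many zeros. So the powers $P^s$ lie in the identity component of the Zariski closure of $\Aut(\K)$. That closure has the same dimension as $\Aut(\K)$, so the two groups have the same identity component. Hence $P^{1/2}\in\Aut(\K)$, and $P$ is equivalent to $I$.

For the second assertion, take the cone constructed in Theorem~\ref{thm:abstract}~$(ii)$ for $\Gamma=GL_m(\Z)$, so that $\Aut(\K)=\R_{++}\pi(GL_m(\Z))$. The map $\pi(g)$ is symmetric exactly when $g$ is. In that case its eigenvalues are $1$, the products of two eigenvalues of $\operatorname{diag}(g,1)$, and their inverses. So $\pi(g)$ is positive definite exactly when $g$ is. Finally, $\pi(\gamma)^T\pi(g)\pi(\gamma)=\pi(\gamma^Tg\gamma)$. The classes are therefore the positive definite integer matrices of determinant one, modulo integral congruence. For $m=8$, for instance, the lattices $\Z^8$ and $E_8$ give inequivalent inner products.
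\end{proof}

\end{document}
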